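# Constant-Factor Approximation for Undirected Label Cut and Label Path under Random Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *Label Cut* problem every edge of a graph carries one of $q$ labels, and one seeks the fewest labels whose edges separate a source from a sink. In the worst case the known approximation ratios are polynomial, and a polylogarithmic ratio is **NP**-hard to achieve. We ask how much of this difficulty comes from the graph and how much from the labeling. We let the graph be arbitrary, give all labels unit weight, and let each edge draw its label independently and uniformly at random. The following results hold with probability $1-O(q^{-2})$. Firstly, a polynomial time algorithm approximates Label Cut and Label Path within $O(\log q/\log\log q)$ on every graph, directed or undirected. Secondly, on every undirected graph, Label Cut, Label Multiway Cut and Label Path can be approximated within an absolute constant. Thirdly, for every increasing property of edge sets, the optimum is within a constant factor of a first-moment threshold. As a consequence, the optimal *value* of Label Cut and Label Path can be estimated within a constant factor in randomized polynomial time, in directed graphs as well.

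## 1 Introduction

When the edges of a graph are grouped by *labels*, and one pays for labels instead of edges, easy optimization problems become very hard. The Minimum Label $s$-$t$ Cut problem (Label Cut, for short) is a standard example. It arose in the analysis of attack graphs [10], where a label is an atomic attack that a defender can disable. Zhang, Tang, Zhao, Cai and Li [21] gave an $O(\sqrt m)$-approximation for graphs with $m$ edges. They also proved that Label Cut and its companion Label Path are **NP**-hard to approximate within $2^{\log^{1-o(1)}m}$.

The graphs in these hardness proofs are series-parallel, and the difficulty is written into the choice of labels. This suggests a question. *Is there a graph that stays hard when its labels are assigned at random?* Random labels do not make the question trivial. An optimal solution sees the labels and exploits their coincidences, and the best of $\binom qk$ label sets can behave very differently from a typical one. The algorithm of [21] gains little from randomness. On $\sqrt m$ parallel paths of length $\sqrt m$, with $q=\sqrt m$ random labels, it may return $\Theta(\sqrt m)$ labels although $O(\log m)$ suffice with high probability.

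Formally, we are given a graph $G=(V,E)$, possibly with parallel edges, and a label set $L=\{1,\dots,q\}$. A family $\mathcal F\subseteq 2^E$ of *feasible* edge sets is specified. It is *increasing* (closed under supersets), with $E\in\mathcal F$ and $\emptyset\notin\mathcal F$. For $L'\subseteq L$ let $E(L')$ be the set of edges with labels in $L'$. The *label problem* for $\mathcal F$ asks for a smallest $L'$ with $E(L')\in\mathcal F$, and OPT denotes its size. The feasible sets of our three main problems are as follows.

- **Label Cut:** the sets whose removal destroys all $s$-$t$ paths.
- **Label Multiway Cut:** the sets whose removal separates every two vertices of a terminal set $R$.
- **Label Path:** the sets that contain an $s$-$t$ path.

The *unlabeled problem* asks for a feasible set of minimum weight, given nonnegative integer edge weights.

In the **random label model**, $G$, $\mathcal F$ and $q$ are arbitrary and are fixed first. Each edge then receives an independent uniform label from $L$, and the algorithm sees the labeled graph. Throughout, labels have unit weight, *with high probability* means with probability $1-O(q^{-2})$, and polynomial time is polynomial in $|V|+m+q$. All hidden constants are absolute. For bounded $q$, taking all labels is already a constant-factor approximation.

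### 1.1 Related Works

The ratio of [21] was followed by ratios $O(\sqrt{m/\mathrm{OPT}})$ and $O(n^{2/3}/\mathrm{OPT}^{1/3})$ for unweighted Label Cut in simple $n$-vertex graphs [17], and by $O(n^{2/3})$ for the weighted problem [19]. The two natural linear relaxations have polynomial integrality gaps [20]. Undirected Label Path has an $O(\sqrt n)$-approximation [8]. For Label Multicut, Label Multiway Cut and Label $k$-Cut, [21] gives the ratio $O(\sqrt{m\rho})$, where $\rho$ is the ratio available for the unlabeled problem.

Heuristics for label problems are commonly tested on randomly generated instances (see, e.g., [4]), but we know of no guarantee for random labels on arbitrary graphs. The closest result is due to Arpino, Dmitriev and Grometto [1]. They determine the optimum of Hitting Set on Bernoulli random set systems up to a constant, and show that greedy algorithms attain it over a wide range of parameters. In our setting this corresponds, in essence, to one family of graphs: disjoint $s$-$t$ paths of equal length. Semi-random models are known to give strong guarantees for Unique Games [11] and graph partitioning [12]. Those models plant a solution, whereas ours does not.

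### 1.2 Our Results

Firstly, we show that in the random label model a $\rho$-approximation for the unlabeled problem yields an $O(\rho\log q/\log\log q)$-approximation for the label problem (Theorem 2.1). This holds for every increasing family, so it covers directed Label Cut, directed Label Path, and all the cut problems of [21].

Secondly, and this is our main result, on every undirected graph we obtain a constant ratio in this model for Label Cut and Label Multiway Cut (Theorem 3.1), and for Label Path (Theorem 4.1). Thus no undirected graph stays hard, beyond a constant factor, under random labels. The algorithm buys some labels blindly. It groups the remaining edges into *pools* of interchangeable edges, solves one unlabeled problem in which large pools are cheap, and hits the chosen pools greedily.

Thirdly, we determine the optimum up to a constant factor for every increasing family (Theorem 5.1). The obvious union bound turns out to be tight. This has the flavor of the Park–Pham theorem on expectation thresholds [15], although the threshold is a different one and no logarithm is lost. It gives a constant-factor estimate of OPT for directed Label Cut and Label Path (Theorem 5.2). We do not know how to *find* a constant-factor solution in directed graphs.

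The proof of the main result has two ingredients. The first is an exposure argument, which shows that after the blind purchase only a small set of edges matters. It combines the sequential coupling of Marton [13] with the selection of elements by conditional probability in the container lemma of Campos and Samotij [3]. The second is a counting argument. Once the pools are collapsed, a constant fraction of the weight of any cut or path can be reconstructed from the rest. For cuts we use Jaeger's three spanning trees [9]. The estimate of OPT uses random weights, in the spirit of Barvinok and Samorodnitsky [2].

## 2 An $O(\log q/\log\log q)$-Approximation Algorithm for Label Cut

In this section $\mathcal F$ is an arbitrary increasing family. For $Z\subseteq E$, let $Z_p$ be the random subset that contains each element of $Z$ independently with probability $\min\{1,p\}$. Put
$$\mu(p)=\Pr[E_p\in\mathcal F],\qquad \tau(k)=3k\ln(\mathrm eq/k).$$
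The function $\tau$ increases on $[1,q]$, so $\mathrm e^{-\tau(k)}\le q^{-3}$ there. We write $\ln^+x=\max\{0,\ln x\}$, and similarly $\log_2^+x$.

For a fixed set $L'$ of $k$ labels, $E(L')$ is distributed as $E_{k/q}$. Define the **threshold**
$$\kappa=\min\{k\in\{1,\dots,q\}:\ \mu(k/q)\ge \mathrm e^{-\tau(k)}\}.$$
It exists because $\mu(1)=1$, and it does not depend on the labels.

**Lemma 2.1** *With probability at least $1-q^{-2}$, we have $\mathrm{OPT}\ge\kappa$.*

**Proof:** This is clear if $\kappa=1$. Otherwise put $k=\kappa-1$. Then
$$\Pr[\mathrm{OPT}\le k]\le\binom qk\mu(k/q)\le \mathrm e^{\tau(k)/3-\tau(k)}\le q^{-2}.\qquad■$$

It therefore suffices to compare our solutions with $\kappa$. A *completion* of $A\subseteq E$ is a set $Y\subseteq E\setminus A$ with $A\cup Y\in\mathcal F$. Let $\lambda(A)$ be the minimum size of a completion. It can be approximated by solving the unlabeled problem with weight $0$ on $A$ and weight $1$ elsewhere.

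**Algorithm $\mathcal A$**

1. **for** $j=0,\dots,q$
   - a. **let** $A\leftarrow E(\{1,\dots,j\})$.
   - b. Find a completion $Y$ of $A$ with $|Y|\le\rho\lambda(A)$.
   - c. **let** $L_j$ consist of $1,\dots,j$ and the labels on $Y$.
2. **return** the smallest $L_j$.

The probability $\mu(\kappa/q)$ may be exponentially small. The next lemma shows that a slightly denser random set is nevertheless close to being feasible. Parts (i) and (iii) are needed in Section 3.

**Lemma 2.2** *Let $p>0$, $K\ge8$, $Kp\le1$ and $\mu(p)\ge \mathrm e^{-\tau}$. With probability at least $1-\mathrm e^{-\tau}$, the set $A=E_{Kp}$ has the following property. There are $A_0\subseteq A$ and $Z\subseteq E\setminus A_0$ such that*

*(i) $\Pr[A_0\cup Z_p\in\mathcal F]\ge \mathrm e^{-2\tau}$, where only $Z_p$ is random;*

*(ii) $\lambda(A_0)\le 2\tau/(\ln K-1)$;*

*(iii) $p|Z|\le\tau/4$.*

**Proof:** Let $U_e$, $e\in E$, be independent and uniform on $[0,1]$, and take $A=\{e:U_e\le Kp\}$. Start with $A_0=\emptyset$ and $Z=E$. At every stage define
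$$h=\Pr[A_0\cup Z_p\in\mathcal F],\qquad \pi_e=\Pr[e\in Z_p\mid A_0\cup Z_p\in\mathcal F]\quad(e\in Z).$$
While some $e\in Z$ has $\pi_e\le Kp$, remove the first such $e$ from $Z$, and add it to $A_0$ if $U_e\le\pi_e$. This keeps $A_0\subseteq A$.

Each $U_e$ is inspected at most once. So a step multiplies $h$ by $\pi_e/p$ with probability $\pi_e$, and by $(1-\pi_e)/(1-p)$ with probability $1-\pi_e$. Hence $h$ stays positive almost surely, and $1/h$ is a supermartingale. Its initial value is at most $\mathrm e^\tau$. By Markov's inequality, (i) holds at termination with probability at least $1-\mathrm e^{-\tau}$.

Suppose that it does. Let $\nu$ be the law of $Z_p$ conditioned on $A_0\cup Z_p\in\mathcal F$. Its relative entropy with respect to the law of $Z_p$ is $\ln(1/h)\le2\tau$. By subadditivity of entropy, this is at least $\sum_{e\in Z}D(\pi_e\|p)$, where
$$D(\pi\|p)=\pi\ln\frac\pi p+(1-\pi)\ln\frac{1-\pi}{1-p}\ \ge\ \pi\ln\frac\pi p-\pi+p.\tag{1}$$
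At termination every $\pi_e$ exceeds $Kp$. Therefore
$$Kp|Z|\le\sum_{e\in Z}\pi_e\le\frac{2\tau}{\ln K-1}.$$
This gives (iii), since $K\ge8$ and $\ln K-1>1$. The middle sum is the expected size of a sample from $\nu$, and every such sample is a completion of $A_0$. This gives (ii). ■

**Theorem 2.1** *Suppose the unlabeled problem for $\mathcal F$ has a polynomial time $\rho$-approximation. In the random label model, Algorithm $\mathcal A$ achieves ratio $O(\rho\log q/\log\log q)$ with high probability.*

**Proof:** Let $K=\max\{8,\lceil\sqrt{\ln q}\,\rceil\}$. If $K\kappa\ge q$, then $|L_q|\le K\kappa$. Otherwise consider $j=K\kappa$, and apply Lemma 2.2 with $p=\kappa/q$ and $\tau=\tau(\kappa)\le3\kappa\ln(\mathrm eq)$. Since $\lambda(A)\le\lambda(A_0)$, with high probability
$$|L_j|\le K\kappa+\frac{6\rho\kappa\ln(\mathrm eq)}{\ln K-1}.$$
Lemma 2.1 finishes the proof. ■

We may take $\rho=1$ for Label Cut and Label Path, directed or undirected. In undirected graphs we may take $\rho=2$ for Label $k$-Cut [16], and $\rho$ logarithmic in the number of pairs for Label Multicut [7].

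We will use the negative association of balls in bins [6] in the following form.

> **(NA)** Let the edges receive independent labels. For each label $a$, let $\mathcal E_a$ be a decreasing event that depends only on the set of edges labeled $a$. Then $\Pr[\bigcap_a\mathcal E_a]\le\prod_a\Pr[\mathcal E_a]$.

The analysis of Algorithm $\mathcal A$ is tight. For large $q$, take $r=\lfloor\ln q/(4\ln\ln q)\rfloor$ internally disjoint $s$-$t$ paths, each with $\lfloor q/\ln q\rfloor$ edges. A fixed label occurs on all the paths with probability at least $(\ln q)^{-2r}\ge q^{-1/2}$. By (NA), $\mathrm{OPT}=1$ with probability $1-o(1)$. On the other hand, the first $r$ labels meet only $o(r)$ paths in expectation. If step 1.b picks the first edge of each remaining path, the algorithm pays at least $r/2$ with probability $1-o(1)$. It fails to notice that the edges of a path are interchangeable.

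## 3 A Constant-Factor Approximation Algorithm for Undirected Label Cut

We treat Label Multiway Cut in an undirected graph with terminal set $R$. Label Cut is the case $R=\{s,t\}$.

Fix $A\subseteq E$. Let $\delta(X)$ be the set of edges of $G-A$ with exactly one end in $X$, and put
$$\mathcal K=\{\delta(X):X\subseteq V\setminus R\}.$$
This is the cut space of the graph $H$ obtained from $G-A$ by identifying all terminals. It is closed under symmetric difference. For $e,f\in E\setminus A$, write $e\sim f$ if $e=f$ or $\{e,f\}\in\mathcal K$. This is an equivalence relation, computable by linear algebra over $\mathrm{GF}(2)$. Its classes are the **pools** of $A$. They have two properties.

**(P1)** If $e\sim f$, $A\subseteq W\subseteq E$ and $W\cup\{e\}\in\mathcal F$, then $W\cup\{f\}\in\mathcal F$.

**(P2)** If $A_0\subseteq A$, and two edges outside $A$ lie in one pool of $A_0$, then they lie in one pool of $A$.

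For (P1), a simple path between terminals in $G-A$ meets each member of $\mathcal K$ in an even number of edges. So it uses both of $e,f$ or neither. For (P2), the same set $X$ serves as a witness.

Given $p\in(0,1)$, assign to a pool $B$, and to each of its edges, the weight
$$\omega(B)=1+\ln^+\frac1{p|B|}.$$
Let $\Psi(A)$ be the minimum $\omega$-weight of a completion of $A$. The algorithm uses the integer weights $w(B)=1+\lceil\log_2^+(1/(p|B|))\rceil$, which satisfy $\omega\le w\le2\omega$.

**Algorithm $\mathcal B$**

1. **let** $L'\leftarrow L$.
2. **for** $k=1,\dots,\lfloor q/16\rfloor$
   - a. **let** $p\leftarrow k/q$ and $A\leftarrow E(\{1,\dots,8k\})$. Compute the pools of $A$ and their weights $w$.
   - b. Without looking at the labels outside $A$, find a completion $Y$ of $A$ whose $w$-weight is at most twice the minimum.
   - c. Mark the pools that meet $Y$. While marked pools remain, pick a label that maximizes the total $w$-weight of the marked pools in which it occurs, and unmark those pools.
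   - d. If $1,\dots,8k$ and the picked labels together are fewer than $|L'|$, make them the new $L'$.
3. **return** $L'$.

Step 2.b is a minimum cut computation when $|R|=2$. In general it uses the 2-approximation for Multiway Cut [5]. By (P1), the output is always feasible.

We shall show that $\Psi(A)=O(\tau(\kappa))$ when $k=\kappa$, and that step 2.c then picks $O(\kappa)$ labels.

**Lemma 3.1** *If $A_0\subseteq A$, then $\Psi(A)\le\Psi(A_0)$.*

**Proof:** Let $Y$ be an optimal completion of $A_0$. Drop every edge of $Y$ whose $A_0$-pool meets $A$. By (P1), what remains is a completion of $A$. By (P2), the $A_0$-pool of each remaining edge is contained in its $A$-pool, so its weight has not increased. ■

The next lemma is the heart of the proof. It says that if a small set of edges has a reasonable chance of completing $A$, then there is a completion that is cheap in terms of pools.

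**Lemma 3.2** *For every $p\in(0,1)$, $A\subseteq E$ and $Z\subseteq E\setminus A$,*
$$\Pr[A\cup Z_p\in\mathcal F]\le\exp\big(2+2\lambda(A)+4p|Z|-\Psi(A)/12\big).\tag{2}$$

**Proof:** We may assume $A\notin\mathcal F$. Put $T=p|Z|$. Choose one representative edge from each pool, and let $E_0$ be the set of representatives. Let $W\subseteq E_0$ consist of the representatives of the pools that meet $Z_p$. By (P1), $A\cup Z_p\in\mathcal F$ implies $A\cup W\in\mathcal F$.

The events $e\in W$ are independent. Their probabilities $x_e$ satisfy $\sum_e x_e\le T$ and $x_e\le\exp(1-\omega(e))$. Multiplying the last inequality by $x_e\le\exp(x_e-1)$ gives $x_e^2\le\exp(x_e-\omega(e))$. Hence
$$\prod_{e\in Q}x_e\le\exp\big(T/2-\omega(Q)/2\big)\qquad\text{for all }Q\subseteq E_0.\tag{3}$$

Let $\mathcal Y$ be the family of inclusion-minimal completions of $A$ that are contained in $E_0$. It suffices to bound $\sum_{Y\in\mathcal Y}\prod_{e\in Y}x_e$. Every edge of such a $Y$ lies on a simple path between terminals in $G-A$. Therefore $Y$ is contained in $E_1=\{e\in E_0:\{e\}\notin\mathcal K\}$.

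Contract in $H$ all edges outside $E_1$. The cuts of the resulting graph $H_1$ are the members of $\mathcal K$ contained in $E_1$. None of them has exactly one or two edges. After its edges are doubled, each component of $H_1$ with more than one vertex is thus 6-edge-connected. By the theorem of Nash-Williams and Tutte [14, 18], a 6-edge-connected multigraph has three edge-disjoint spanning trees. We obtain maximal forests $F_1,F_2,F_3$ of $H_1$ such that no edge lies in all three. Every nonempty member of $\mathcal K$ contained in $E_1$ meets each $F_i$.

Let $R'$ be the set of terminals that are connected to another terminal in $G-A$. A component with $r\ge2$ terminals must lose at least $r-1\ge r/2$ edges, so $|R'|\le2\lambda(A)$. For $Y\in\mathcal Y$ and $J\subseteq R'$, let $S$ be the union of the components of $G-A-Y$ that contain a terminal of $J$. Then $S\cap R=J$. Put $Y_J=\delta(S)\subseteq Y$.

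For two members $Y,Y'$ of $\mathcal Y$, the corresponding sets $S,S'$ contain the same terminals. So $Y_J\triangle Y'_J=\delta(S\triangle S')$ belongs to $\mathcal K$. If $Y_J$ and $Y_J'$ agree on some $F_i$, they are therefore equal. It follows that, for any $J$ and $i$, the *record*
$$(J,\ i,\ Y_J\cap F_i,\ Y\setminus Y_J)$$
determines $Y$. The edges of $Y$ that do not appear in the record form the set $Q=Y_J\setminus F_i$.

By minimality, each edge of $Y$ joins two different components of $G-A-Y$, each containing a terminal of $R'$. If $J$ and $i$ are chosen uniformly and independently, the edge lies in $Q$ with probability at least $\frac12\cdot\frac13$. So for each $Y$ we can fix a record with $\omega(Q)\ge\omega(Y)/6\ge\Psi(A)/6$. Apply (3) to $Q$ and sum over all possible records:
$$\sum_{Y\in\mathcal Y}\prod_{e\in Y}x_e\le \mathrm e^{T/2-\Psi(A)/12}\cdot 3\cdot2^{2\lambda(A)}\prod_{e\in E_0}(1+2x_e).$$
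The last product is at most $\mathrm e^{2T}$, and (2) follows. ■

From now on, put
$$p=\kappa/q,\qquad \tau=\tau(\kappa),\qquad \Lambda=\ln(1/p).$$
Fix an absolute constant $p_0\in(0,72^{-2}]$ such that $2400\ln(1/x)\le1/(4\sqrt x)$ for all $0<x\le p_0$. If $p>p_0$, the whole of $L$ has size $O(\kappa)$. So the interesting case is $p\le p_0$, in which $\Lambda\ge1$ and $\tau\le6\kappa\Lambda$.

**Lemma 3.3** *Suppose $p\le p_0$. With probability at least $1-q^{-3}$, the set $A=E(\{1,\dots,8\kappa\})$ satisfies $\Psi(A)\le100\tau$.*

**Proof:** Take $A_0$ and $Z$ from Lemma 2.2 with $K=8$. Then $\lambda(A_0)\le2\tau$ and $4p|Z|\le\tau$. Part (i) of that lemma and Lemma 3.2 give
$$-2\tau\le2+4\tau+\tau-\Psi(A_0)/12.$$
Since $\tau\ge3$, we get $\Psi(A_0)\le100\tau$. Now apply Lemma 3.1. ■

It remains to analyze step 2.c. Greedy covering of random sets of roughly equal size is analyzed in [1]. Here the sizes are arbitrary.

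**Lemma 3.4** *Suppose $p\le p_0$. Let $B_1,\dots,B_r$ be disjoint nonempty edge sets with weights $w_i\ge1+\ln^+(1/(p|B_i|))$ and $\sum_iw_i\le400\tau$. Let their edges have independent uniform labels from a set of $q'$ labels, where $q/2\le q'\le q$. With probability at least $1-\mathrm e^{-\sqrt q/4}$, the greedy rule of step 2.c meets all the $B_i$ using $O(\kappa)$ labels.*

**Proof:** For integers $N\ge1$ put
$$\theta(N)=1+\ln^+(\kappa/N),\qquad g(N)=\frac{N\Lambda}{4\theta(N)}.$$
The function $g$ is increasing and unbounded, and $g(2N)\le4g(N)$.

Fix a nonempty $I\subseteq\{1,\dots,r\}$ with total weight $w(I)$. Let $N$ be the least integer with $w(I)\le g(N)$. Call a label *good for $I$* if the sets $B_i$, $i\in I$, in which it occurs have total weight at least $w(I)/(2N)$. When $N=1$, we require that it occur in all of these sets. We first bound the probability that no label is good for $I$.

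Let $w_{\max}$ be the largest weight in $I$. If $N>1$ and $w_{\max}\ge w(I)/(2N)$, any label on the heaviest set is good. Otherwise, sort $I$ by nonincreasing weight and cut it into consecutive blocks of $N$ sets, discarding a final incomplete block. Let $a_j$ and $b_j$ be the largest and smallest weights in block $j$. By the sorting,
$$\sum_ja_j\le\frac{w(I)}N+w_{\max},\qquad\sum_jb_j\ge\frac{w(I)}N-w_{\max}.$$
For $N=1$ both sums equal $w(I)$. In either case $\sum_ja_j\le2w(I)/N$, and a label that occurs in every block is good.

Every set in block $j$ has at least $\mathrm e^{1-a_j}/p$ edges. Using $1-\mathrm e^{-y}\ge\frac12\min\{1,y\}$ and $a_j\ge1$, we see that a fixed label occurs in block $j$ with probability at least
$$\tfrac12\min\{1,\ N\mathrm e^{1-a_j}/\kappa\}\ \ge\ \mathrm e^{-a_j}\min\{1,N/\kappa\}\ \ge\ \mathrm e^{-a_j\theta(N)}.$$
The blocks are edge-disjoint. So the label occurs in all of them with probability at least
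$$\exp\big(-2\theta(N)w(I)/N\big)\ge \mathrm e^{-\Lambda/2}=\sqrt p.$$
By (NA), no label is good for $I$ with probability at most $(1-\sqrt p)^{q/2}\le\exp(-\kappa/(2\sqrt p))$.

We have $r\le\sum_iw_i\le2400\kappa\Lambda\le\kappa/(4\sqrt p)$. A union bound over the $2^r$ choices of $I$ shows that every nonempty $I$ has a good label, except with probability at most
$$\exp\big(-\kappa/(4\sqrt p)\big)=\exp\big(-\sqrt{\kappa q}/4\big)\le \mathrm e^{-\sqrt q/4}.$$

Assume this event. Let $N_0$ be the least power of two that is at least $9600\kappa$. The initial weight is at most $g(N_0)$. While the marked weight is at most $g(N)$, each greedy step multiplies it by at most $1-1/(2N)$. For $N\ge2$, after $3N$ steps it is therefore at most $g(N)/4\le g(N/2)$. Once it is at most $g(1)$, one more step finishes. The number of steps is at most $3(N_0+N_0/2+\dots+2)+1\le6N_0=O(\kappa)$. ■

**Theorem 3.1** *In the random label model, on every undirected graph, Algorithm $\mathcal B$ runs in polynomial time and approximates Label Cut and Label Multiway Cut within an absolute constant factor with high probability.*

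**Proof:** By Lemma 2.1, it suffices to show that the output has size $O(\kappa)$ with high probability. If $p>p_0$, step 1 already ensures this. Otherwise consider the iteration $k=\kappa$. By Lemma 3.3, with high probability the completion found in step 2.b has $w(Y)\le4\Psi(A)\le400\tau$.

Condition on such a set $A$. The marked pools and their weights are now fixed. The labels outside $A$ are still independent and uniform on $q-8\kappa\ge q/2$ values. By Lemma 3.4, step 2.c picks $O(\kappa)$ labels with high probability. Together with the first $8\kappa$ labels, they form a solution of size $O(\kappa)$. ■

The ratio never exceeds $q$, so its expectation is also bounded by an absolute constant.

## 4 A Constant-Factor Approximation Algorithm for Undirected Label Path

Apart from the implementation of steps 2.a and 2.b, Section 3 used the structure of cuts only through (P1), (P2) and inequality (2). We now supply these three facts for paths.

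Let $G$ be undirected. Two edges outside $A$ belong to the same pool if they join the same pair of components of $(V,A)$, where the two components may coincide. Properties (P1) and (P2) are immediate. Define $\omega$, $w$ and $\Psi$ as before. Step 2.b becomes a shortest path computation.

**Lemma 4.1** *Inequality (2) holds for undirected Label Path.*

**Proof:** Assume $A\notin\mathcal F$. Define $T$, $E_0$, $W$ and $x_e$ as in Lemma 3.2, so that (3) holds. Contract $A$, keep only the edges of $E_0$, and delete loops. The resulting graph is simple. Give its edges the lengths $\omega$, and let $d(v)$ be the distance from $s$ to $v$. By (P1), $d(t)=\Psi(A)$.

If $A\cup Z_p\in\mathcal F$, then $W$ contains a simple $s$-$t$ path $P$ of this graph. Associate with each edge $uv$ of $P$ the closed interval with ends $d(u)$ and $d(v)$. Its length is at most $\omega(uv)$, and these intervals cover $[0,\Psi(A)]$.

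Take an inclusion-minimal subcover and order it by left endpoints. Intervals that are not consecutive in this order are disjoint, since otherwise an interval between them would be redundant. Taking either the odd-numbered or the even-numbered intervals, we get a set $Q\subseteq P$ with pairwise disjoint intervals and $\omega(Q)\ge\Psi(A)/2$.

The set $Q$ is a matching, and it is determined by its vertex set $V(Q)$. Indeed, sort $V(Q)$ by $d$ and pair off consecutive vertices. Each pair identifies an edge because the graph is simple.

Let $M$ be the set of edges of $P\setminus Q$ that have an end in $V(Q)$. Every vertex of $V(Q)\setminus\{s,t\}$ is an end of an edge of $M$. Hence $Q$ is determined by the following record:

- the set $M$;
- for each edge of $M$, which of its ends lie in $V(Q)$ (three possibilities);
- the set $V(Q)\cap\{s,t\}$ (four possibilities).

The sets $M$ and $Q$ are disjoint, and both are contained in $W$. A union bound over records, together with (3), gives
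$$\Pr[A\cup Z_p\in\mathcal F]\le \mathrm e^{T/2-\Psi(A)/4}\cdot4\prod_{e\in E_0}(1+3x_e)\le\exp\big(2+4T-\Psi(A)/4\big).\qquad■$$

The proofs of Lemmas 3.1 and 3.3 and of Theorem 3.1 now apply unchanged.

**Theorem 4.1** *In the random label model, on every undirected graph, Label Path can be approximated in polynomial time within an absolute constant factor with high probability.*

## 5 The Optimum of Label Cut and Related Problems

We return to an arbitrary increasing family $\mathcal F$, and show that the union bound of Lemma 2.1 loses only a constant factor. The proof builds a solution by rejection sampling. It is guided by conditional probabilities that we do not know how to compute efficiently in general.

**Theorem 5.1** *For every increasing family $\mathcal F$, in the random label model, $\kappa\le\mathrm{OPT}\le O(\kappa)$ with high probability.*

**Proof:** By Lemma 2.1 we need only the upper bound, and we may assume $p\le p_0$. We first work in an auxiliary model. Let $X_1,\dots,X_q$ be independent copies of $E_{1/q}$, and say that an edge *carries* label $a$ if it lies in $X_a$. Let $\mathcal E$ be the event that there are $S\subseteq L$ and $Y\subseteq E$ with
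$$|S|\le18\kappa,\qquad|Y|\le16\kappa,\qquad Y\cup\bigcup_{a\in S}X_a\in\mathcal F.$$

Consider a 0-1 array with $2\kappa$ rows and one column for each edge, filled row by row. Call a full array *successful* if the columns containing a 1 form a feasible set. For a prefix $\sigma$, let $h(\sigma)$ be the probability of success when each remaining entry is independently 1 with probability $1/q$. Since $\mathcal F$ is increasing, $h(\sigma0)\le h(\sigma1)$. Since $1-(1-1/q)^{2\kappa}\ge p$, the empty prefix has $h\ge\mu(p)\ge \mathrm e^{-\tau}$.

Put $\beta=p^{-1/2}$. We fill the array by *trials*, each using a new label $a$. Let $\sigma$ be the current prefix, and let $h_0=h(\sigma)$. Extend $\sigma$ along its first unfinished row, one entry at a time, by copying the corresponding entries of the indicator vector of $X_a$. Write $\sigma'$ for the extension made so far.

- Before each entry, test whether $h(\sigma'1)>\beta h_0$. If so, stop and accept the trial, with new prefix $\sigma'1$. Put the edge of this column in $Y$. We call this a *jump*.
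- If the row is finished without a jump, accept $\sigma'$ if $h(\sigma')\ge h_0/2$. Otherwise reject the trial and return to $\sigma$.

The labels of accepted trials form $S$.

During a trial, $h(\sigma')$ is a martingale. Stopped just before a jump or at the end of the row, it has mean $h_0$ and never exceeds $\beta h_0$. On rejection it is below $h_0/2$. Hence $h_0\le\Pr[\text{accept}]\,\beta h_0+h_0/2$. Whatever the past, a trial is thus accepted with probability at least $\sqrt p/2$.

At most $2\kappa$ trials are accepted without a jump, and each of them at worst halves $h$. Each jump multiplies $h$ by more than $\beta$. As $h\le1$, the number of jumps is at most
$$\frac{\tau+2\kappa\ln2}{\Lambda/2}\le16\kappa.$$
So at most $18\kappa$ trials are ever accepted. A binomial variable with parameters $q$ and $\sqrt p/2$ has mean $\kappa/(2\sqrt p)\ge36\kappa$. By the Chernoff bound, the array is full before the labels run out, except with probability at most $\exp(-\kappa/(16\sqrt p))\le \mathrm e^{-\sqrt q/16}$. At that point $h>0$, so the array is successful and $\mathcal E$ holds.

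Finally we pass to the random label model, one edge at a time. Fix the sets of labels carried by all edges other than $e$. If $\mathcal E$ holds when $e$ carries nothing, it holds whatever $e$ carries. Otherwise there is a set $L_e\subseteq L$ such that $\mathcal E$ holds exactly when $e$ carries a label of $L_e$. This has probability at most $|L_e|/q$ in the auxiliary model, and exactly $|L_e|/q$ if $e$ carries one uniform label. So changing the model at $e$ does not decrease $\Pr[\mathcal E]$.

After all edges are changed, $\mathcal E$ implies $\mathrm{OPT}\le|S|+|Y|\le34\kappa$. ■

The threshold can be estimated without looking at the labels. The proof of the next theorem is given in the Appendix.

**Theorem 5.2** *Suppose the unlabeled problem for $\mathcal F$ has a polynomial time $\rho$-approximation. A randomized polynomial time algorithm outputs, with high probability, an integer $k$ with $k\le\kappa\le O(\rho\log(2\rho))\,k$. In particular, in the random label model, the optimal values of Label Cut and Label Path can be estimated within an absolute constant factor with high probability, on every directed or undirected graph.*

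## 6 Conclusions

We have studied unit-weight label problems on arbitrary graphs with independent uniform labels. In this model the hardness of [21] disappears. Undirected Label Cut, Label Multiway Cut and Label Path have constant-factor approximations. Every label problem over an increasing family can be approximated within $O(\log q/\log\log q)$ times the ratio of its unlabeled version, and its optimum is determined up to a constant by the threshold $\kappa$.

For directed Label Cut and Label Path we can estimate the optimum within a constant, but the solutions we find are only guaranteed to be within $O(\log q/\log\log q)$. Closing this gap is open. It would also be interesting to handle weighted labels and non-uniform label distributions, and to reduce our constants, which we have not tried to optimize.

## Appendix

### Proof of Theorem 5.2

**Proof:** In this proof $k$ ranges over $\{1,\dots,q\}$ and $p=k/q$. Let $U_e$ be independent and uniform on $[0,1]$. Give edge $e$ the weight $w_e=\lfloor\log_2^+(U_e/p)\rfloor$, and let $\Phi$ be the minimum weight of a feasible set. We claim that
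$$\mathbb E[\Phi]\le\log_2\frac1{\mu(p)}\qquad\text{and}\qquad\mathbb E[4^{-\Phi}]\le\mu(3p).\tag{4}$$
Both inequalities are trivial for $p=1$, so let $p<1$.

For the first, run the process from the proof of Lemma 2.2 through all the edges, ignoring the condition $\pi_e\le Kp$. It ends with $h=1$ and $A_0\in\mathcal F$. Since $\mathcal F$ is increasing, $\pi_e\ge p$ at every step. Given the past, the expected contribution of $e$ to the weight of $A_0$ is at most
$$\int_0^{\pi_e}\log_2^+(u/p)\,du=\frac{\pi_e\ln(\pi_e/p)-\pi_e+p}{\ln2}\le\frac{D(\pi_e\|p)}{\ln2},$$
by (1). The quantity $D(\pi_e\|p)$ is also the expected increase of $\ln h$ in this step. The total increase of $\ln h$ is $\ln(1/\mu(p))$, which proves the first inequality.

For the second, put $\xi_e=4^{-w_e}\in[0,1]$. Then
$$4^{-\Phi}=\max_{Y\in\mathcal F}\prod_{e\in Y}\xi_e,$$
which is convex in each $\xi_e$ separately. Replacing each $\xi_e$ in turn by an independent 0-1 variable with the same mean does not decrease the expectation. That mean is at most $2p+\sum_{j\ge1}2^jp\,4^{-j}=3p$. This proves (4).

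The algorithm is as follows. For each $k$, draw $\Theta(\log q)$ independent weightings and run the $\rho$-approximation on each. Call a draw *light* if the weight found is at most $6\rho\tau(k)$. Output the least $k$ for which at least half of the draws are light. Such a $k$ exists, because all weights vanish for $k=q$.

For $k=\kappa$, (4) and Markov's inequality show that a draw is light with probability at least $3/4$. By Hoeffding's inequality, with high probability the value $\kappa$ passes the test, and no value whose draws are light with probability below $1/4$ passes it. In that event the output $k$ satisfies $k\le\kappa$, and by (4),
$$\mu(3k/q)\ge\tfrac14\cdot4^{-6\rho\tau(k)}\ge \mathrm e^{-9\rho\tau(k)}.$$

Choose an integer $c=O(\rho\log(2\rho))$ with $c\ge3$ and $c/(1+\ln c)\ge9\rho$. If $ck\ge q$, then $\kappa\le ck$. Otherwise $\ln(\mathrm eq/k)\le(1+\ln c)\ln(\mathrm eq/(ck))$, so $\tau(ck)\ge9\rho\tau(k)$. Then $\mu(ck/q)\ge \mathrm e^{-\tau(ck)}$, and again $\kappa\le ck$.

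The last assertion of the theorem follows from Theorem 5.1 with $\rho=1$. ■
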